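\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assump}{Assumption}

\begin{document}
\title{The Optimal First-Order Tracking Error\\ for Streaming Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well a time-varying convex cost on $\R^n$ can be minimized with one first-order query per sampling period $\delta$. The first and second time derivatives of the cost value are bounded by $K_1$ and $K_3$. Neither strong convexity nor smoothness in the decision variable is assumed. Up to logarithmic factors, the optimal ultimate error in cost is
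\[
\min\{nK_1\delta,\ n^{5/3}K_1^{2/3}K_3^{1/3}\delta^{4/3}\},
\]
and the optimal time-averaged error is $\min\{nK_1\delta,\,n^2K_3\delta^2\}$. First-order prediction therefore raises the order of tracking from $1$ to $4/3$ for general convex costs, and no algorithm attains a higher order. The optimal algorithm uses extrapolated subgradients to solve future problems before they arrive. The matching lower bounds hold for all randomized algorithms, even if they observe the time derivative of the cost exactly.
\end{abstract}

\section{Introduction}

In control, power systems and learning from data streams, a cost often changes about as fast as it can be evaluated. The task is then to follow
\begin{equation}\label{eq:opt}
f^\star(t)=\min_{x\in\R^n}f(x,t),\qquad t\ge0,
\end{equation}
with one evaluation at each sampling time $t_k=k\delta$.

For smooth strongly convex costs, gradient descent stays within $O(\delta)$ of the minimizer~\cite{Pop}. Prediction gives higher orders, either through the Hessian~\cite{Sim} or through extrapolation~\cite{Bas,SHARP}. These guarantees need a regular optimal trajectory, and they deteriorate with the condition number; see~\cite{Mad} for lower bounds. Without strong convexity,~\cite{KMT} studies proximal gradient methods for smooth composite costs. It shows that the basic method has a square-root dependence on the variation per round, and then turns to acceleration. Noisy gradients under a variation budget are treated in~\cite{BGZ}. Prediction for smooth non-convex costs is analyzed in~\cite{Iwa}, under the condition that the gradient norm dominates the time derivative.

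Our starting point is the work of Rostami, Moradian and Kia~\cite{RMK}, continued in~\cite{RK}. In addition to strong convexity and smoothness, they assume $|\nabla_tf|\le K_1$ and $|\nabla_{tt}f|\le K_3$. They predict from the scalar $\nabla_tf$, or from two values of $f$ at the same point. Their ultimate bound on the cost error is of order $\delta$ and grows polynomially with the condition number. This leaves a basic question open: how much can first-order prediction gain from regularity of the cost \emph{value} in time?

We answer this question for general convex costs, sharply in $n$, $\delta$, $K_1$ and $K_3$ up to logarithms. The minimizer may be non-unique and may jump, and subgradients need not be continuous in time. We know of no earlier bound of order higher than one in this setting. The result concerns the number of queries; the optimal algorithm is not computationally efficient.

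The proofs draw on several earlier ideas. Covering a solution path by $O(\epsilon^{-1/2})$ points is known from parametric optimization~\cite{GJL}. Noise of size $\epsilon/n$ is the threshold for minimizing approximately convex functions from their values~\cite{BLNR,RL}, and the hidden direction in our lower bound is in the spirit of~\cite{RL}. Our main technical step reaches an analogous threshold with a nearly linear number of inexact subgradients. It uses the reduction to a Bayesian problem from~\cite{BDKP} and outlier removal as in~\cite{DV}. It also needs a one-sided version of $\ell_1$ subspace sampling~\cite{Tal} for adaptively chosen vectors. We prove this by combining the multiplicative update of~\cite{CMS} with the counting argument of~\cite{BPS}.

\section{Preliminaries}

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\B$, and $a_\pm=\max\{\pm a,0\}$. The constants $c,C$ and those in $O(\cdot)$ are positive and absolute. Derivatives of convex functions of one variable are right derivatives. We use three standard facts~\cite{LV,Ball}.
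\begin{itemize}
\item[(F1)] A half-space bounded by a hyperplane through the centroid of a convex body contains at most $2/3$ of its volume.
\item[(F2)] If $r$ is an affine function of a log-concave random vector, then $\Pr(|r|>s\,\E|r|)\le C\exp(-cs)$ for all $s>0$.
\item[(F3)] If $w$ is uniform on the unit sphere of $\R^d$ and $y\ne0$, then $\Pr(|\ip wy|\ge\theta\|y\|)\le2\exp(-d\theta^2/2)$.
\end{itemize}

\subsection{Assumptions on the streaming cost}
\begin{assump}[Convexity and boundedness]\label{a1}
Each $f(\cdot,t):\R^n\to\R$ is convex and has a minimizer in $R\B$. Its subgradients on $3R\B$ have norm at most $G$.
\end{assump}
\begin{assump}[Regularity in time]\label{a2}
Each $f(x,\cdot)$ is twice continuously differentiable, with $|\nabla_tf|\le K_1$ and $|\nabla_{tt}f|\le K_3$.
\end{assump}
The names $K_1,K_3$ are those of~\cite{RMK}, whose bound $K_2$ on $\nabla_{xt}f$ is not needed here. Put
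\[
e(x,t)=f(x,t)-f^\star(t),\qquad \Theta=2+n+\frac{GR}{K_1\delta}+\frac{K_1}{K_3\delta}.
\]
Two consecutive evaluations at a point $x$ give the \emph{value forecast}
\[
\hat f_{x,s}(t)=f(x,s)+\frac{t-s}{\delta}\big(f(x,s+\delta)-f(x,s)\big).
\]

\begin{lem}[Variation of the cost in time]\label{l:time}
The slope of $\hat f_{x,s}$ lies in $[-K_1,K_1]$, and for $t\ge s+\delta$,
\[
|\hat f_{x,s}(t)-f(x,t)|\le\min\{2K_1(t-s),\ K_3(t-s)^2/2\}.
\]
The function $\psi(t)=K_3t^2/2-f^\star(t)$ is convex, with $|\psi'(t)-K_3t|\le K_1$. As functions of $t$, $e(x,t)$ is $2K_1$-Lipschitz, $e(x,t)+K_3t^2$ is convex, and $e(x,t)-\psi(t)$ is concave.
\end{lem}
\begin{proof}
The claims on $\hat f_{x,s}$ follow from the mean value theorem and the remainder formula for linear interpolation. The function $\psi$ is the supremum over $x$ of the convex functions $K_3t^2/2-f(x,t)$, and $f^\star$ is an infimum of $K_1$-Lipschitz functions. Finally, $e=f-K_3t^2/2+\psi$.
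\end{proof}

\section{Objective statement}

An \emph{instance} is a cost satisfying Assumptions~\ref{a1} and~\ref{a2}, together with a Borel selection $g(x,t)$ of its subgradients. At time $t_k$ an algorithm queries one point $y_k$ and receives $f(y_k,t_k)$, $g(y_k,t_k)$ and $\nabla_tf(y_k,t_k)$. It also outputs a decision $x_k$, which may differ from $y_k$. It may be randomized, and it knows $n,\delta,K_1,K_3,G,R$. The optimal ultimate and average errors are
\[
\mathsf U=\inf_{\rm alg.}\ \sup_{\rm inst.}\ \limsup_{k\to\infty}\E\,e(x_k,t_k),\qquad
\mathsf A=\inf_{\rm alg.}\ \sup_{\rm inst.}\ \limsup_{N\to\infty}\frac1N\sum_{k<N}\E\,e(x_k,t_k).
\]

\begin{thm}[Optimal tracking errors]\label{t:main}
Let
\[
U_0=\min\{nK_1\delta,\ n^{5/3}K_1^{2/3}K_3^{1/3}\delta^{4/3}\},\qquad
A_0=\min\{nK_1\delta,\ n^2K_3\delta^2\}.
\]
For all $n\ge1$ and all positive $\delta,K_1,K_3,G,R$,
\[
\mathsf U\le CU_0\log^{18}\Theta,\qquad \mathsf A\le CA_0\log^2\Theta .
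\]
If $n\ge25$ and $GR\ge C\sqrt n\,(K_1^2/K_3+n^2K_1\delta)$, then
\[
\mathsf U\ge cU_0/\log^{1/3}\Theta,\qquad \mathsf A\ge cA_0 .
\]
\end{thm}

Section~\ref{s:alg} proves the upper bounds. Its algorithms do not use $\nabla_tf$, and they choose $x_k$ before time $t_k$. Section~\ref{s:low} proves the lower bounds, which hold even if $x_k$ is chosen after the query at $t_k$.

\begin{rem}[Reading the bounds]\rm
Up to logarithms, the bound $K_3$ improves the average error once $\delta<K_1/(nK_3)$. It improves the ultimate error only once $\delta<K_1/(n^2K_3)$. The order $4/3$ is caused by the query budget: an algorithm that knows all past costs can minimize $2f(\cdot,t_{k-1})-f(\cdot,t_{k-2})$ over $R\B$ and has error at most $2K_3\delta^2$.

The upper bounds cover the costs of~\cite{RMK} whenever their minimizers stay in $R\B$, with $G=4MR$ for an $M$-Lipschitz gradient. They do not involve the strong convexity constant or $K_2$, and they depend on $M$ only through a logarithm.
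\end{rem}

\section{First-order algorithms}\label{s:alg}

Rescale $x$ so that $R=1$. Then $G\le\Theta^2\min\{K_1\delta,K_3\delta^2\}$. For a large absolute constant $C_0$, put
\[
L=\lceil C_0\log\Theta\rceil,\qquad \ell=\log(\Theta L),\qquad T=nL,\qquad H=TL^5 .
\]
The constants in $O(\cdot)$ do not depend on $C_0$, and $\ell/L$ is as small as we wish when $C_0$ is large. Both algorithms divide time into blocks of length $\tau$. The queries of one block determine the decisions of the next.

\subsection{Tracking without subgradient prediction}

\begin{algorithm}[h]
\caption{One block $[t_0,t_0+\tau)$, with $\tau=2T\delta$}\label{alg1}
\begin{algorithmic}[1]
\State Set $S=\B$.
\For{$s=t_0,\ t_0+2\delta,\ \dots,\ t_0+\tau-2\delta$}
\State Query the centroid $y$ of $S$ at times $s$ and $s+\delta$.
\State Set $S\gets\{x\in S:\ip{g(y,s)}{x-y}\le0\}$.
\EndFor
\State Throughout the next block, output the centroid with the least forecast $\hat f_{y,s}(t_0+\tau)$.
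\end{algorithmic}
\end{algorithm}

\begin{thm}[Convergence analysis of Algorithm~\ref{alg1}]\label{t:1}
Algorithm~\ref{alg1} has ultimate error $O(nLK_1\delta)$ and average error $O(L^2A_0)$.
\end{thm}
\begin{proof}
Let $u\in\B$ minimize $f(\cdot,t_0+\tau)$. By (F1), either a subgradient vanishes or some cut removes a point of $u+\Theta^{-2}(\B-u)$. In both cases some centroid $y$, queried at time $s$, satisfies
\begin{equation}\label{eq:cog}
e(y,s)\le e(u,s)+2G\Theta^{-2}.
\end{equation}
The Lipschitz bounds of Lemma~\ref{l:time} now give error $O(K_1\tau)$ throughout the next block.

For the average error, let $t_0\ge2\tau$ and $\Omega=2\tau(\psi'(t_0+4\tau)-\psi'(t_0-2\tau))$. For $t,t'\in[t_0,t_0+2\tau]$, concavity of $e-\psi$ gives
\[
e(x,t)+e(x,2t'-t)-2e(x,t')\le\psi(t)+\psi(2t'-t)-2\psi(t')\le\Omega .
\]
Hence $e(x,t)\le2e(x,t')+\Omega$. Apply this to $u$, then to the point $y$ of~\eqref{eq:cog}, and then to the selected centroid. The error in the next block is $O(\Omega+K_3\tau^2)$. The values of $\Omega$ telescope, and their mean over the blocks tends to $12K_3\tau^2$.
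\end{proof}

\subsection{Predicting a subgradient}

To lower the ultimate error we solve future problems in advance. The \emph{subgradient forecast} for time $s+j\delta$ is
\begin{equation}\label{eq:ghat}
\hat g(x)=g(x,s)+j\big(g(x,s+\delta)-g(x,s)\big).
\end{equation}
It can be badly wrong at a given point. We show that it is reliable on average at a random point that is spread out in the direction of the future minimizer. Say that a nondegenerate Gaussian law $\mathcal N(c,\Sigma)$ \emph{covers} $u$ if $(u-c)^\top\Sigma^{-1}(u-c)\le H^2$.

\begin{lem}[Accuracy of the subgradient forecast]\label{l:fore}
Let $1\le j\le(\Theta L)^4$ be an integer, $t'=s+j\delta$ and $\eta=K_3(j\delta)^2$. Let $u\in\B$ minimize $f(\cdot,t')$, and put
\[
Q(x)=\big(\tfrac12e(x,t')-\ip{\hat g(x)}{x-u}\big)_+\one_{2\B}(x).
\]
If $x$ has a Gaussian law that covers $u$, then $\E\,Q(x)\le nL^{11}\eta$.
\end{lem}
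\begin{proof}
Let $\epsilon=1/(HL)$. First fix $x\in2\B$ and write $y_r=u+r(x-u)$ and $\varphi_i(r)=f(y_r,s+i\delta)$. On $[0,1+\epsilon]$ the function $a=\varphi_j'$ is nondecreasing, with values in $[0,3G]$. Let $\mathcal R=\varphi_0'+j(\varphi_1'-\varphi_0')-a$, so that $|\mathcal R|=O(jG)$. Convexity gives $e(y_r,t')\le ra(r)$. Hence $Q(y_r)\le r(|\mathcal R(r)|-a(r)/2)_+$ for almost every $r$. We claim that
\begin{equation}\label{eq:ray}
\int_1^{1+\epsilon}(|\mathcal R|-a/2)_+\,dr=O(\ell^4\eta).
\end{equation}

Split $[1,1+\epsilon]$ into $O(\ell)$ level intervals. On each, either $A\le a\le2A$ for some $A>0$, or $a\le2A$ with $A=\eta$. Let $b$ be the right end of a level interval. Its part within distance $\eta/(jG)$ of $b$ contributes $O(\eta)$. The rest is covered by $O(\ell)$ intervals $I=[b-2h,b-h]$ with $h\le\epsilon$. Fix such an $I$ and define
\[
D(t)=f(y_b,t)-f(y_{b-h},t)-f(y_{b-2h},t)+f(y_{b-3h},t).
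\]
We have $|D''|\le4K_3$ and $D(t')\le2Ah$. By convexity, $D\ge0$ at all times, including those after $t'$. For $t\in[s,t']$ it follows that
\[
D(t)\le2D(t')-D(2t'-t)+4\eta\le4Ah+4\eta .
\]
The variation of $\varphi_i'$ on $I$ is at most $D(s+i\delta)/h$. For $0\le i\le j$ it is therefore at most $V=4A+4\eta/h$.

Put $S_i=(\varphi_i-\varphi_0)/i$, so that $|S_i(r)-\delta\nabla_tf(y_r,s)|\le K_3\delta^2i/2$. Let $Z=S_i-S_{i'}$ with $i\le i'\le\min\{2i,j\}$. On $I$ we have $|Z|\le2K_3\delta^2i$, and $Z'$ has variation at most $4V/i$. Thus $|Z'|\le4V/i+4K_3\delta^2i/h\le5V/i$. Integration by parts gives
\[
\int_I(Z')^2\le\sup|Z|\,\big(2\sup|Z'|+4V/i\big)\le28K_3\delta^2V .
\]
Now $\mathcal R=j(S_1-S_j)'$ is $j$ times a sum of $O(\ell)$ such functions $Z'$. Therefore $\int_I\mathcal R^2=O(\ell^2\eta V)$.

If $A\le\eta/h$, the Cauchy--Schwarz inequality gives $\int_I|\mathcal R|=O(\ell\eta)$. Otherwise $V\le8A$, and on the level interval $a\ge A$, so $(|\mathcal R|-a/2)_+\le\mathcal R^2/A$. In both cases the part of the level interval in $I$ contributes $O(\ell^2\eta)$. This proves~\eqref{eq:ray}.

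Now let $x=c+\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian, and let $v=\Sigma^{-1/2}(u-c)$, so $\|v\|\le H$. For $r\in[1,1+\epsilon]$, the density of $x$ divided by the density of $y_r$, evaluated at $x$, equals
\[
r^n\exp\Big(\tfrac12\|\xi/r+(1-1/r)v\|^2-\tfrac12\|\xi\|^2\Big)\le\exp\big(2+\epsilon|\ip\xi v|\big).
\]
This is at most $\exp(3)$ except with probability $2\exp(-L^2/2)$. Hence
\[
\E\,Q(x)\le\exp(3)\,\E\,Q(y_r)+O(jG)\exp(-L^2/2).
\]
Average over $r$ and use~\eqref{eq:ray}, noting that $Q(y_r)=0$ when $x\notin2\B$. We obtain $\E\,Q(x)=O(\ell^4HL\eta)$, which is at most $nL^{11}\eta$.
\end{proof}

\subsection{Minimizing with predicted subgradients}

Lemma~\ref{l:fore} needs queries that are spread out, whereas a cutting-plane method needs them close to its center. The next lemma lets us meet both demands with $T$ queries.

\begin{lem}[Comparison of $\ell_1$ sums for adaptive vectors]\label{l:l1}
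Let $2\le d\le T$ and $B\ge2$. Let $(\F_k)$ be a filtration, and let $b_k\in\R^d$, $1\le k\le T$, be finitely valued and $\F_{k+1}$-measurable, with $\|b_k\|\le B$. Put $A_k=I+\sum_{1\le i<k}b_ib_i^\top$, and call $b$ \emph{$k$-small} if $b^\top A_k^{-1}b\le1$. For fixed $y\in\R^d$ let
\[
\Phi_k(y)=\E\big[\,|\ip{b_k}y|\,\one\{b_k\text{ is $k$-small}\}\mid\F_k\big].
\]
Let $Y\in2\B$ and $k^*\in\{0,\dots,T\}$ be random, with any dependence on the past and the future. Then
\[
\E\sum_{k\le k^*}\Phi_k(Y)\le1+O(\log^3(TB))\,\E\,\mathcal S,\qquad
\mathcal S=\|Y\|_1+\sum_{k=1}^{k^*}|\ip{b_k}Y| .
\]
\end{lem}
\begin{proof}
Put $\lambda=\log(TB)$. Using fresh randomness, draw $b_k'$ from the conditional law of $b_k$ given $\F_k$. The left side then equals $\E\sum_{k\le k^*}|\ip{b'_k}Y|\one\{b_k'\text{ is $k$-small}\}$. This sum is at most $2TB$. It suffices to show that it is $O(\lambda^3)\mathcal S$ outside an event of probability $1/(2TB)$. We may assume $\mathcal S>0$.

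Let $F_k:\R^d\to[0,1]$ be determined by $\F_k$ and $b_1',\dots,b'_{k-1}$. On $[0,1]$ we have $\exp(x/2)\le1+0.7x$ and $\exp(-2x)\le1-0.8x$. Hence $\exp\sum_{i\le k}(F_i(b_i')/2-2F_i(b_i))$ is a supermartingale. With probability at least $1-\exp(-s)$, therefore,
\begin{equation}\label{eq:ghost}
\sum_{i\le k}F_i(b_i')\le4\sum_{i\le k}F_i(b_i)+2s\qquad\text{for all }k\le T .
\end{equation}

Let $b_{1-d},\dots,b_0$ be the coordinate vectors. For $k$-small $b$, define $w_k(b)\in\R^{d+T}$ by $w_k(b)_i=b_i^\top A_k^{-1}b$ for $i<k$, with all other entries zero. For other $b$, put $w_k(b)=0$. Then $\|w_k(b)\|\le1$. Write $w_k=w_k(b_k)$ and $w_k'=w_k(b_k')$. Let $z_i=\ip{b_i}Y\one\{i\le k^*\}/\mathcal S$, so that $\|z\|_1=1$. For $k\le k^*$ and $k$-small $b$ we have $\ip{w_k(b)}z=\ip bY/\mathcal S$. In particular,
\begin{equation}\label{eq:real}
\sum_{k=1}^{k^*}|\ip{w_k}z|\le1 .
\end{equation}
For $i<k$, the Sherman--Morrison formula gives $w_{k,i}^2\le2b_i^\top(A_k^{-1}-A_{k+1}^{-1})b_i$. Hence $\sum_kw_{k,i}^2\le2$ for every $i$. By~\eqref{eq:ghost}, also $\sum_k(w'_{k,i})^2=O(\lambda)$ for every $i$, except with probability $1/(4TB)$.

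We next approximate $z$ by a nonanticipating sequence with a short description. A \emph{program} specifies $J$ distinct times, and at each of them a choice $v_k\in\{\pm w_k,\pm w'_k\}$. It defines weights $p_{k,i}^\pm$ of total mass one, proportional to $\prod(1\pm v_{k',i}/2)$, where the product is over its times $k'<k$. Put $z^k=p_k^+-p_k^-$. The inequalities $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, applied to the total unnormalized weight, give
\begin{equation}\label{eq:prod}
\sum\ip{v_k}{z-z^k}\le2\log(4T)+\tfrac12\max_i\sum v_{k,i}^2=O(\lambda),
\end{equation}
with sums over the times of the program.

Fix a dyadic $\alpha\in[1/T,1]$ and build a program greedily. Include a time $k\le k^*$ whenever some choice of $v_k$ has $\ip{v_k}{z-z^k}\ge\alpha/3$. By~\eqref{eq:prod}, this program has $J=O(\lambda/\alpha)$ times.

There are at most $(4T)^J$ programs with $J$ times. For each fixed program and each $\alpha$, apply~\eqref{eq:ghost} to $F_k(b)=\one\{|\ip{w_k(b)}{z^k}|\ge2\alpha/3\}$ with $s=C(J+1)\lambda$. All these inequalities hold together, except with probability $1/(4TB)$. For the greedy program they yield, by~\eqref{eq:real},
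\[
\#\{k\le k^*:|\ip{w_k'}z|\ge\alpha\}\le5J+4\,\#\{k\le k^*:|\ip{w_k}z|\ge\alpha/3\}+2s=O(\lambda^2/\alpha).
\]
Summing over $\alpha$ gives $\sum_{k\le k^*}|\ip{w_k'}z|=O(\lambda^3)$, as required.
\end{proof}

A \emph{search problem} consists of a point $u\in\B$, a Borel function $\phi\ge0$, and Borel fields $v_1,\dots,v_T:\R^n\to\Theta^2\B$ that vanish outside $2\B$. We require that, for each $k$ and each Gaussian law of $y$ that covers $u$,
\begin{equation}\label{eq:adm}
\E\big[(\phi(y)-\ip{v_k(y)}{y-u})_+\one_{2\B}(y)\big]\le1/L .
\end{equation}

\begin{thm}[Search with predicted subgradients]\label{t:search}
There is a randomized procedure \textsc{Search}, depending only on $n,\Theta,L$, that makes queries $y_1,\dots,y_T$ and observes only the vectors $v_k(y_k)$. For every search problem, with probability at least $1/2$ some query satisfies $y_k\in2\B$ and $\phi(y_k)\le1$.
\end{thm}
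\begin{proof}
Let $\epsilon=(T\Theta)^{-2}$ and $\sigma=L^{-5}$. We consider policies that draw $y_k$ from $\mathcal N(c_k,\Sigma_k)$, with $c_k\in\B$ and $(\sigma^2\epsilon^2/T)I\preceq\Sigma_k\preceq I$. They record only roundings $\bar y_k,\bar v_k$ of $y_k,v_k(y_k)$ to a fixed finite grid, with errors of norm at most $\epsilon$. If $y_k\notin2\B$, they record zeros. The pair $(c_k,\Sigma_k)$ is a function of the earlier records.

The allowed Gaussian laws form a compact family. Replacing them by a finite $1/(10T)$-net in total variation changes success probabilities by at most $1/10$, and leaves finitely many policies. By the minimax theorem, it suffices to give a policy that succeeds with probability $3/4$ under any given finitely supported prior on search problems. \textsc{Search} is then an optimal mixture of the finitely many policies.

Fix such a prior. Let $\F_k$ be generated by the records before step $k$, and write $\tilde x=(x,1)$.

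\emph{The policy.} Let $c_k$ be the mean of the log-concave density on $\B$ proportional to
\[
\pi_k(x)=\exp\sum_{i<k}\big(r_i(x)-\tfrac12|r_i(x)|\big),
\]
where the affine functions $r_i$ are defined below. Let $\mathcal U_0$ be the finite set of possible values of $u$. For $\mathcal U\subseteq\mathcal U_0$, put
\[
M_k(\mathcal U)=\epsilon^2I+\sum_{x\in\mathcal U}\Pr(u=x\mid\F_k)\,\tilde x\tilde x^\top .
\]
Starting from $\mathcal U=\mathcal U_{k-1}$, delete points with $\tilde x^\top M_k(\mathcal U)^{-1}\tilde x>T$, one at a time, until none is left. Call the result $\mathcal U_k$, and let $M_k=M_k(\mathcal U_k)$. With $J_k=[I,\,-c_k]$, query
\[
y_k=c_k+\sigma J_kM_k\xi_k,\qquad \xi_k\sim\mathcal N\big(0,(TM_k)^{-1}\big).
\]
The covariance $\Sigma_k=\sigma^2J_kM_kJ_k^\top/T$ is allowed and has trace at most $1/T$. Since $x-c_k=J_k\tilde x$, every $x\in\mathcal U_k$ satisfies $(x-c_k)^\top\Sigma_k^{-1}(x-c_k)\le T^2/\sigma^2=H^2$. Thus every point of $\mathcal U_k$ is covered.

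Let $o_k=\ip{\bar v_k}{\bar y_k-c_k}$, and let $\nu_k$ be the mean of $|\ip{\bar v_k}{c_k-x}|$ under the normalized density $\pi_k$. For a small absolute constant $\beta$, define
\[
N_k=\max\{1,\ \nu_k/\beta,\ L|o_k|\},\qquad r_k(x)=\ip{\bar v_k}{c_k-x}/N_k=\ip{b_k}{\tilde x}.
\]
Here $b_k=-J_k^\top\bar v_k/N_k$, and $\|b_k\|\le2\Theta^2$.

\emph{The true point is rarely deleted.} Let $k^*$ be the last index $k\le T$ with $u\in\mathcal U_k$. Deleting a point of posterior mass $p$ lowers $\log\det M_k(\mathcal U)$ by at least $Tp$. By Jensen's inequality, updating the posterior does not raise its expectation. Its range has length $O(n\ell)$. Therefore
\begin{equation}\label{eq:alive}
\Pr(k^*<T)=O(n\ell/T).
\end{equation}

\emph{The sum of $|r_k(u)|$ is small.} Put $\zeta_k=(\phi(y_k)-\ip{\bar v_k}{\bar y_k-u})_+\one_{2\B}(y_k)$. Conditioning on the problem and on $\F_k$, and using~\eqref{eq:adm}, we get $\E\sum_{k\le k^*}\zeta_k\le2T/L=2n$. Also $r_k(u)\ge-\zeta_k-1/L$.

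Under $\pi_k$ the function $r_k$ has mean zero and mean absolute value $\nu=\nu_k/N_k\le\beta$. By (F2), the mean of $\exp(r_k-|r_k|/2)$ is at most $1-\nu/2+C\nu^2\le1-\nu/4$. So $\log\int\pi_k$ never increases, and it drops by at least $\beta/4$ when $N_k=\nu_k/\beta$. On the other hand, integrating over $u+\epsilon(\B-u)$ gives $\int\pi_k\ge c\,\epsilon^n\pi_k(u)\operatorname{vol}\B$. Since $r-|r|/2=|r|/2-2r_-$, we conclude that
\[
\tfrac12\sum_{k\le k^*}|r_k(u)|+\tfrac\beta4\,\#\{k\le k^*:N_k=\nu_k/\beta\}\le O(n\ell)+2\sum_{k\le k^*}r_k(u)_- .
\]
Taking expectations,
\begin{equation}\label{eq:regret}
\E\sum_{k\le k^*}|r_k(u)|+\E\,\#\{k\le k^*:N_k=\nu_k/\beta\}=O(n\ell).
\end{equation}

\emph{The offset $o_k$ rarely dominates.} Let $I_k$ indicate that $b_k$ is $k$-small. Each step with $I_k=0$ at least doubles $\det A_k$, so there are $O(n\ell)$ such steps. For $x\in\mathcal U_k$, the variable $\ip{\tilde x}{\xi_k}$ is conditionally Gaussian with variance at most one. The expected excess of its absolute value over $L$ is at most $\exp(-L^2/2)\le\epsilon$. Moreover, $\E\|\xi_k\|\le1/\epsilon$. Expand $M_k$ in the identity
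\[
o_k/N_k=-\sigma\ip{b_k}{M_k\xi_k}+O(T^{-2}).
\]
This gives
\[
\E\big[I_k|o_k|/N_k\mid\F_k\big]\le\sigma L\sum_{x\in\mathcal U_k}\Pr(u=x\mid\F_k)\,\Phi_k(\tilde x)+O(T^{-2}).
\]
Summing over $k$ and using Lemma~\ref{l:l1} and~\eqref{eq:regret}, we obtain
\[
\E\sum_{k\le T}I_k|o_k|/N_k\le\sigma L\,\E\sum_{k\le k^*}\Phi_k(\tilde u)+O(1/T)=O(n\ell^4/L^4+1/T).
\]
Thus the expected number of steps with $N_k=L|o_k|$ is $O(n\ell)$.

\emph{Conclusion.} Since $\operatorname{tr}\Sigma_k\le1/T$, the expected number of queries outside $2\B$ is at most one. At a step with $N_k=1$, $y_k\in2\B$ and $\phi(y_k)>1$, we have $1<|r_k(u)|+\zeta_k+1/L$. The expected number of such steps $k\le k^*$ is again $O(n\ell)$. If the policy fails and $k^*=T$, then each of the $T$ steps is of one of the kinds just counted. By Markov's inequality and~\eqref{eq:alive}, the failure probability is $O(\ell/L)\le1/4$.
\end{proof}

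\subsection{Tracking with subgradient prediction}

Let $\Lambda=K_1/(n^2K_3\delta)$. If $\Lambda<1$, then $U_0=nK_1\delta$ and Theorem~\ref{t:1} already gives the required bound. Suppose that $\Lambda\ge1$. Let $m$ be the least power of two with $m\ge nL^3\Lambda^{1/3}$, and put
\[
\tau=m\delta,\qquad \eta=4K_3\tau^2,\qquad E=4nL^{12}\eta .
\]
For a sampling time $t'$, the routine \textsc{Solve}$(t')$ runs \textsc{Search} $L$ times. It spends two consecutive samples on each query in $2\B$ and returns to \textsc{Search} the vector $4\hat g/E$, where $\hat g$ is the forecast~\eqref{eq:ghat} for time $t'$. For a query outside $2\B$ it waits two samples and returns zero. Finally it selects the query in $2\B$ with the least value forecast at $t'$, and stores this point $X(t')$ and the slope $a(t')$ of its forecast. If there is no such query, it stores zeros. One call takes $2nL^2$ samples.

\begin{algorithm}[h]
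\caption{One block $[t_0,t_0+\tau)$, with subgradient prediction}\label{alg2}
\begin{algorithmic}[1]
\State Call \textsc{Solve}$(t_0+\tau)$ and \textsc{Solve}$(t_0+2\tau)$.
\While{two adjacent solved times $t'<t''$ have $t''-t'>\delta$ and $(t''-t')(a(t')-a(t''))>4E$}
\State Call \textsc{Solve}$((t'+t'')/2)$, or leave the loop if too few samples remain.
\EndWhile
\State At each time $t$ of the next block, output $X(t')$ for the latest solved time $t'\le t$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Convergence analysis of Algorithm~\ref{alg2}]\label{t:2}
At every sampling time after the first block,
\[
\E\,e(x_k,t_k)\le8E=O\big(L^{18}n^{5/3}K_1^{2/3}K_3^{1/3}\delta^{4/3}\big).
\]
\end{thm}
\begin{proof}
All forecasts look ahead by at most $2\tau$, so value forecasts err by at most $\eta/2$. By Lemma~\ref{l:fore}, each run of \textsc{Search} faces a search problem with $\phi=2e(\cdot,t')/E$. Hence each call returns a point with
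\[
e(X(t'),t')\le E/2+\eta\le E-\eta,
\]
except with conditional probability $2^{-L}$. There are at most $m$ calls, and errors in $2\B$ are at most $3G$. Failures thus add at most $3Gm2^{-L}\le E$ to the expected error. Assume that no call fails.

For solved times $t'<t''$, let $D$ be the value forecast of $X(t')$ minus that of $X(t'')$. Then $D(t')\le E$ and $D(t'')\ge-E$, so
\begin{equation}\label{eq:mono}
(t''-t')(a(t')-a(t''))=D(t'')-D(t')\ge-2E .
\end{equation}
Suppose that $J$ of the intervals of length $h$ meet the splitting test. Across each of them, $a$ drops by more than $4E/h$. Across each gap between them it rises by at most $2E/h$, by~\eqref{eq:mono}. Since $|a|\le K_1$, we get $J\le K_1h/E$. Also $J\le\tau/h$. Summing over dyadic $h$, the number of calls requested is at most
\[
2+4\sqrt{K_1\tau/E}=O(\Lambda^{1/3}).
\]
They take fewer than $m$ samples, so the loop is not cut short.

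At the end, let $t'<t''$ be adjacent solved times with $t''-t'>\delta$. Then $D(t'')\le D(t')+4E\le5E$, and so $e(X(t'),t'')\le6E$. By Lemma~\ref{l:time}, $e(X(t'),t)\le6E+K_3\tau^2/4\le7E$ for all $t\in[t',t'']$.
\end{proof}

Theorems~\ref{t:1} and~\ref{t:2} give the upper bounds of Theorem~\ref{t:main}.

\section{Worst-case examples}\label{s:low}

This section assumes the conditions on $n$ and $GR$ in Theorem~\ref{t:main}. Each example is a random instance made of independent episodes. In every episode we bound the expectation of $\min\{e(x_k,t_k),E\}$ from below, for a suitable $E$. The reverse Fatou lemma then gives, for each algorithm, one deterministic instance with the same bound on the limit superior.

Both examples use the following exposure argument; compare~\cite{BGP}.

\begin{lem}[Two signs per query]\label{l:bits}
Let $\sigma$ be an array of independent uniform signs. Let $q$ be the maximum of the members that are present in a known finite family of convex functions. Each member is always present, or is present exactly when one specified sign has a specified value, and at least one is present for every $\sigma$. There is a subgradient selection for $q$ such that the answers to $Q$ adaptive queries are determined by exposing at most $2Q$ signs in expectation. The other signs remain independent and uniform.
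\end{lem}
\begin{proof}
Scan the family in decreasing order of value at the query, breaking ties in a fixed order and exposing signs as needed. Stop at the first member that is present, and return its least-norm subgradient. Each newly exposed sign stops the scan with probability $1/2$.
\end{proof}

Put $q_0(z)=(\|z\|_\infty-1)_+$. For a sign vector $\sigma$ we have $q_0(z)\le\|z-\sigma\|_\infty\le q_0(z)+2$. If one of its signs is unexposed, any decision $z$ has $\|z-\sigma\|_\infty\ge1$ with conditional probability at least $1/2$.

\subsection{A cost with large average error}
Let $m=\lfloor n/4\rfloor$ and $E=c\min\{K_1m\delta,K_3m^2\delta^2\}$. Each episode lasts $m$ samples and uses a new $\sigma\in\{\pm1\}^n$. Put
\[
f(z,t)=E\big[(1-\lambda(t))q_0(z)+\lambda(t)\|z-\sigma\|_\infty\big],\qquad \lambda(t)=\sin^4\frac{\pi t}{m\delta}.
\]
Assumption~\ref{a2} holds for small $c$. Assumption~\ref{a1} holds after rescaling $z$, because $E\sqrt n\le GR$. The minimum is zero. By Lemma~\ref{l:bits}, with probability at least $1/2$ some sign stays unexposed throughout the episode. The expected truncated error at time $t_k$ is therefore at least $E\lambda(t_k)/4$. This proves $\mathsf A\ge cA_0$.

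\subsection{A cost with large ultimate error}
In the second example the minimizer passes through $N$ unknown sign vectors in quick succession. They can be inspected only along an unknown direction $w$. This direction becomes visible through a change in the cost that is about $n$ times smaller than the resulting error. The algorithm thus has too little notice to learn the signs.

\emph{Parameters.} Let $d=\lfloor(n-1)/2\rfloor$, $m=\lfloor d/12\rfloor$ and $\Delta=m\delta$. Put $\rho=12\log\Theta/d$ if this number is at most $1/8$, and $\rho=1$ otherwise. Define
\[
\theta=\sqrt\rho,\qquad N=\Big\lceil\Big(\frac{\rho K_1}{K_3\Delta}\Big)^{1/3}\Big\rceil,\qquad \tau=N\Delta,\qquad E=\frac{c_0K_1\Delta}N,
\]
where $c_0$ is a small absolute constant. Since $1/\rho\ge cn/\log\Theta$, we have $E\ge cU_0/\log^{1/3}\Theta$. It suffices to force an expected error $E/8$ once per episode.

Write $x=(p,y,z)\in\R\times\R^d\times\R^d$; the cost ignores any remaining coordinate. An episode uses a uniform unit vector $w\in\R^d$ and uniform $\sigma_1,\dots,\sigma_N\in\{\pm1\}^d$, all independent. We describe it in local time $t\in[-P,P]$, where $P=N^3d^2\Delta$.

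Fix a smooth convex function $\varsigma$ with $\varsigma(s)=0$ for $s\le-1$ and $\varsigma(s)=s$ for $s\ge1$. Fix also a smooth nondecreasing function $\chi_0$ that is the identity on $[-1,1]$ and has $\chi_0'=0$ outside $[-2,2]$. Put
\[
\chi(t)=S\chi_0(t/S),\qquad S=2N^2\tau/\rho,\qquad \vartheta(t)=1+\chi(t)/\tau .
\]
Then $\vartheta\le-1$ for $t\le-2\tau$, and $\vartheta\ge1$ for $t\ge0$.

\emph{The cost.} Define the convex function
\[
q(p,z,\kappa)=\max_{1\le i\le N}\Big\{4iNp-2i^2+\max\{q_0(z),\ \|z-\sigma_i\|_\infty+4\kappa-3\}\Big\}.
\]
It does not depend on the signs when $\kappa<1/4$.

If $\rho\le1/8$, let $\Psi(\cdot,t)$ be the continuous piecewise affine function with breakpoints $-2\rho,2\rho,1$, with $\Psi(2\rho,t)=0$, and with successive slopes
\[
-B,\quad-4\varsigma(\vartheta(t)),\quad-4\vartheta(t),\quad B,\qquad\text{where }B=4\sup_t|\vartheta(t)| .
\]
These slopes are nondecreasing. With $\kappa=\theta\ip wy$, put
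\[
h(x,t)=q(p,z,\kappa)+\Psi(\kappa,t)-4Np\,\chi(t)/\Delta .
\]
If $\rho=1$, put instead
\[
h(x,t)=(1-\varsigma'(\vartheta(t)))\,q(p,z,0)+\varsigma'(\vartheta(t))\,q(p,z,1)-4Np\,\chi(t)/\Delta .
\]
In both cases $h$ is convex in $x$. To confine its variation in time, define
\begin{align*}
\gamma(y)&=\max\{\ip ay:\|a\|\le1,\ \ip aw\le\theta\},\\
\Gamma(x)&=\max\{1,\ |p|,\ \|z\|_\infty,\ \gamma(y),\ 2\|y\|-2/\theta\}.
\end{align*}
Note that $\gamma(w/\theta)=1$, whereas $\gamma(y)=\|y\|$ if $|\ip wy|\le\theta\|y\|$.

Take $\omega=C_1N^4/\rho$ with $C_1$ a large absolute constant. Then $h$ is $\omega$-Lipschitz in $x$ and, since $|\kappa|\le2\Gamma$, we have $|h|\le\omega\Gamma$. Put
\[
W=8\omega(\Gamma-3/2),\qquad F=W+\omega\,\varsigma\big((h-W)/\omega\big).
\]
The last expression is convex and nondecreasing in $(h,W)$, so $F$ is convex in $x$. Moreover,
\begin{equation}\label{eq:F}
F\ge\max\{h,W\},\qquad F=h\ \text{ where }\Gamma=1,\qquad F=W\ \text{ where }\Gamma\ge2 .
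\end{equation}
Let $W^\circ\ge W$ be obtained from $W$ by replacing $\gamma(y)$ with $\|y\|$. Let $\lambda:\R\to[0,1]$ be a fixed smooth function supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. The cost is
\[
f(x,t)=E\big[(1-\lambda(t/P))\,W^\circ(x)+\lambda(t/P)\,F(x,t)\big].
\]
It equals $EW^\circ$ near the ends of an episode, so episodes join smoothly. Its subgradients are formed by the chain rule. We use Lemma~\ref{l:bits} for $q$ and least-norm subgradients for $\Psi$, $W$ and $W^\circ$.

\emph{The assumptions hold.} The slope $-4\varsigma(\vartheta)$ has second time derivative $O(\tau^{-2})$, but it acts only on an interval of length $4\rho$. Also $|\chi'|=O(1)$ and $|\chi''|=O(\rho/(N^2\tau))$. Hence, where $\Gamma\le2$,
\[
|\nabla_th|=O(N/\Delta),\qquad|\nabla_{tt}h|=O(\rho/\tau^2).
\]
The same bounds hold for $F$ everywhere, by~\eqref{eq:F} and because $(N/\Delta)^2/\omega=O(\rho/\tau^2)$. They also hold for $f/E$, by the choice of $P$ and the bounds $|F-W^\circ|=O(\omega/\theta)$ and $\rho\ge1/d$. Now $EN/\Delta=c_0K_1$ and $E\rho/\tau^2\le c_0K_3$, which gives Assumption~\ref{a2}.

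We have $f(0,t)\le E\omega$, and $f\ge4E\omega$ where $\Gamma\ge2$. Thus there is a minimizer in $\{\Gamma\le2\}$, of norm $O(\sqrt n)$. The Lipschitz constant of $f$ is $O(E\omega)=O(K_1^2/K_3+n^2K_1\delta)$. Assumption~\ref{a1} follows after rescaling $x$.

\emph{Nothing is learned early.} Let $\rho\le1/8$ and $t\le-2\tau$. Consider a query with $y=0$ or $|\ip wy|<\theta\|y\|$. Near this point $W=W^\circ$. If $\|y\|>2$, then $F=W^\circ$ nearby. If $\|y\|\le2$, then $|\kappa|<2\rho\le1/4$. In that case $\Psi$ and $\nabla_t\Psi$ vanish nearby, and $q$ depends on neither $\kappa$ nor the signs. So the answer is the one obtained by replacing $\kappa$ with $0$ and $W$ with $W^\circ$.

Run the algorithm on these substitute answers up to time $-2\tau$. It makes at most $P/\delta\le8\Theta^4$ queries, all independent of $w$. By (F3), they all have the above form except with probability $16\Theta^4\exp(-d\rho/2)\le1/2$. On this event, which is independent of the signs, the true run agrees with the substitute run. If $\rho=1$, the answers up to time $-2\tau$ never depend on the signs.

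\emph{Too little is learned late.} Condition on this event, and reveal $w$ at time $-2\tau$. There are $3Nm$ queries in $(-2\tau,\tau]$. By Lemma~\ref{l:bits}, they expose at most $6Nm\le Nd/2$ signs in expectation. Hence for some $i$, with probability at least $1/2$, the vector $\sigma_i$ has an unexposed sign at time $i\Delta$.

At that time $f=EF$ and $\chi(i\Delta)=i\Delta$. If $\rho\le1/8$, the function $4\kappa+\Psi(\kappa,i\Delta)$ is least at $\kappa=1$. Keeping only the $i$th term of $q$ gives
\[
h(x,i\Delta)\ge h_i+\|z-\sigma_i\|_\infty,\qquad h_i=1-2i^2+\Psi(1,i\Delta).
\]
If $\rho=1$, the same holds with $\Psi=0$. At the point $(i/N,w/\theta,\sigma_i)$ we have $\Gamma=1$ and $\kappa=1$. There the term of index $i'$ contributes $h_i-2(i-i')^2+\|\sigma_i-\sigma_{i'}\|_\infty\le h_i$. By~\eqref{eq:F}, $f^\star(i\Delta)=Eh_i$ and
\[
e(x,i\Delta)\ge E\|z-\sigma_i\|_\infty\qquad\text{for all }x .
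\]
The error at this sampling time is therefore at least $E$ with probability at least $1/8$. This completes the proof of Theorem~\ref{t:main}.\hfill$\square$

\section{Conclusion}
We determined the optimal ultimate and average errors for tracking a streaming convex cost with one first-order query per sample. A bound on the second time derivative of the cost value yields order $4/3$ at every time and order $2$ on average. Finite differences attain these rates, and exact knowledge of $\nabla_tf$ does not improve them. We did not optimize the logarithms. The procedure \textsc{Search} comes from a finite but very large minimax problem, and it remains open whether the factor $n^{5/3}$ can be attained with polynomial work per sample.

\end{document}
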